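# Exact Control of Final Boundary Values for Parabolic Equations with Finitely Many Actuators

Claude

*Autonomous unpublished manuscript*

We consider a self-adjoint second order parabolic equation with smooth time independent coefficients and a Neumann or Robin condition on a smooth bounded domain. In dimensions two and three we construct one distributed actuator, supported as close to the boundary as desired, with the following property: from any initial state and in any time, a bounded scalar control brings the whole boundary trace of the final state exactly to zero. In every dimension we give a criterion for $k$ actuators to suffice, which is sharp except in the case of equality. A positive minimal time can appear in dimensions four and five. It equals $\pi/(4\sqrt k)$ for the Neumann heat equation in the unit ball of $\mathbb R^5$ with square integrable actuators. From dimension six on, no finite family of actuators suffices.

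## 1. Introduction

We study a parabolic equation driven by finitely many bounded scalar controls,
$$y'+Ay=u_1(t)w_1+\dots+u_k(t)w_k,$$
and observed through the boundary values of its final state. Azé and Bolintinéanu [2, Theorem 5.2] showed that this observation is well defined for all actuators $w_i\in H^1(\Omega)^*$. They gave optimality conditions for a cost which penalizes the distance between the observation and a target. We ask whether this distance can be made zero for every initial state, when the target is zero or the trace of a free trajectory.

For the whole final state the answer is known. Null controllability holds with controls depending on time and space [8], [11], and with one scalar control in dimension one [7]. With finitely many scalar controls it fails in every dimension $n\ge2$, because the eigenvalues violate the Müntz condition (see [1, Chapter IV]). Control of a part of the state is the subject of regional controllability [6], and of [14] for boundary regions. The conditions on actuators given there concern approximate controllability. The different problem of following a boundary trace in time is treated in [3]. We know of no earlier result giving exact null controllability of the final trace with finitely many actuators for $n\geq2$.

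We show that the trace is not subject to the Müntz obstruction. For smooth, self-adjoint, time independent operators with a Neumann or Robin condition, one suitably designed distributed actuator suffices if $n\le3$ (Theorem 5.1). This includes the ball of $\mathbb R^3$, where no finite family of actuators controls the state even approximately. The relevant quantity is the decay of the singular values of the free final trace on the scale $e^{-\beta\sqrt N}$. For $k$ actuators in $L^2(\Omega)$ the threshold is $\beta=\pi\sqrt{3/(4k)}$, and only the case of equality is left undecided (Theorem 4.4). It follows that the property holds for every such operator and every time exactly when $n\le3$, and for some operator and some time exactly when $n\le5$ (Section 5, where compact manifolds are allowed).

The actuator is a sum of thinner and thinner boundary layers. Each layer carries one boundary profile and is read by one control. The layers are built from rational functions whose poles are distributed as in Newman [12] and Ganelius [9]. The passage from approximate to exact solutions of a bilinear system is in the spirit of Brown's method [4], with a smoothing of Nash type. Upper bounds of order $e^{-c\sqrt N}$ for the Gramians of analytic systems are known (see [13]). Theorem 4.3 is a bound of this kind with the best constant, and our main contribution is its converse, Theorem 4.2.

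## 2. The control problem

### 2.1. The framework

Let $\bar\Omega$ be a compact connected $C^\infty$ Riemannian manifold of dimension $n\ge2$ with nonempty boundary $\Gamma$, and let $dx$ be a smooth positive density. Near $\Gamma$ we use normal coordinates $(\xi,\rho)$, where $\xi\in\Gamma$ and $\rho$ is the distance to $\Gamma$. The density $d\Gamma$ is defined by $dx=d\Gamma\,d\rho$ at $\rho=0$. Put $H=L^2(\Omega)$, $V=H^1(\Omega)$ and
$$\langle Ay,z\rangle=\int_\Omega(\nabla y\cdot\nabla z+qyz)\,dx+\int_\Gamma\alpha yz\,d\Gamma,$$
with $q$ and $\alpha$ real and smooth. The operator $-\sum\partial_i(a_{ij}\partial_j)+q$ on a smooth bounded domain of $\mathbb R^n$, considered in [2], corresponds to the metric $(a_{ij})^{-1}$ and the Lebesgue measure.

Adding a constant to $q$ multiplies states and controls by an exponential in $t$. We may therefore assume that $A$ is coercive on $V$ and that $A\ge1$. Let $(v_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and let $S(t)=e^{-tA}$. By Weyl's law, $\lambda_N/N^{2/n}$ has a positive limit. If $\operatorname{vol}\Omega$ denotes the Riemannian volume, then
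$$\lambda_N\sim\pi\sqrt{32N/\operatorname{vol}\Omega}\qquad\text{for }n=4.\tag{2.1}$$

We write $H_s=D(A^s)$, with norm $\|v\|_s=\|A^sv\|_H$, so that $H_{1/2}=V$ and $H_{-1/2}=V^*$. On the boundary we put $|\psi|_m=\|(1-\Delta_\Gamma)^{m/2}\psi\|_{L^2(\Gamma)}$, where $\Delta_\Gamma$ is the Laplacian of $\Gamma$ associated with $d\Gamma$. The trace operator $\gamma$ satisfies
$$|\gamma v|_0\le c\|v\|_{1/4+\eta}\quad(\eta>0),\qquad|\gamma v|_m\le c\|v\|_{m+1}\quad(m\ge0).\tag{2.2}$$
The letter $c$ denotes positive constants which may depend on the fixed parameters, but not on running indices.

Throughout the paper we fix
$$r\ge-\tfrac12,\qquad\sigma=r+\tfrac34,$$
a neighbourhood $\mathcal O$ of $\Gamma$ in $\bar\Omega$, and a function $\chi\in C^\infty(\bar\Omega)$ supported in $\mathcal O$ and equal to $1$ near $\Gamma$. The state equation is
$$\frac{dy}{dt}+Ay=\sum_{i=1}^ku_i(t)w_i\ \text{ in }]0,T[,\qquad y(0)=y_0\in H,\tag{2.3}$$
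with actuators $w_i\in H_r$ and controls $u_i\in L^\infty(0,T)$. Large values of $r$ give actuators of any prescribed finite smoothness.

For $u\in L^\infty(0,\infty)$ put $\hat u(\lambda)=\int_0^\infty e^{-\lambda t}u(t)\,dt$ and
$$R(w,u)=\gamma\,\hat u(A)w.$$
Since $|\hat u(\lambda)|\le\|u\|_\infty/\lambda$, the map $R$ is bilinear and continuous from $H_r\times L^\infty(0,\infty)$ to $L^2(\Gamma)$. Extending the controls by zero, we have
$$\gamma y(T)=\gamma S(T)y_0+\sum_{i=1}^kR\big(w_i,u_i(T-\cdot)\big).\tag{2.4}$$

### 2.2. The controllability property

Let $\Gamma_1$ be either $\Gamma$ or a nonempty smooth open subdomain of $\Gamma$, and put $Cv=(\gamma v)|_{\Gamma_1}$. Given $k$ and $T$, we consider the following property.

**(NC)** *There exist $w_1,\dots,w_k\in H_r$ such that, for every $y_0\in H$, some $u\in L^\infty(0,T;\mathbb R^k)$ gives $Cy(T)=0$.*

By linearity, the same actuators then reach every target of the form $CS(T)y_1$. Let $s_1(T)\ge s_2(T)\ge\cdots$ be the singular values of $CS(T):H\to L^2(\Gamma_1)$, and put
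$$\ell(T)=\liminf_{N\to\infty}\frac{-\log s_N(T)}{\sqrt N}\in[0,+\infty].$$
The function $\ell$ is nondecreasing, and it is unchanged when a constant is added to $q$.

## 3. Auxiliary results

### 3.1. A family of rational functions

For $0\le\varphi<\pi/2$ put
$$G_\varphi(t)=\log\left|\frac{e^{t+\mathrm i\varphi}+1}{e^{t+\mathrm i\varphi}-1}\right|=\frac12\log\frac{\cosh t+\cos\varphi}{\cosh t-\cos\varphi}.$$
Then $G_\varphi\le G_0$. Expanding the logarithm gives
$$\int_{\mathbb R}G_\varphi=4\sum_{p\text{ odd}}\frac{\cos p\varphi}{p^2}=\pi\Big(\frac\pi2-\varphi\Big).\tag{3.1}$$

**Lemma 3.1.** *Let $s>0$. Let $G$ be smooth, positive, even, decreasing on $\mathbb R_+$, and $O(e^{-|t|/2})$. For $N\geq1$ put*
$$\Theta=\pi\sqrt{N/s},\qquad\tau_l=\Theta\big(1-\sqrt{l/N}\big),\quad1\le l\le N.$$
*Then the function*
$$\tau\mapsto\sum_lG(\tau-\tau_l)-\frac{2s}{\pi^2}(\Theta-\tau)_+\int_{\mathbb R}G$$
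*is bounded above on $\mathbb R$ and bounded below on $[\log N,\infty[$, uniformly in $N$.*

**Proof.** Let $\varrho(t)=2s\pi^{-2}(\Theta-t)_+$. The distribution functions of $\sum_l\delta_{\tau_l}$ and of $1_{t>0}\,\varrho(t)\,dt$ differ by at most $1$. After an integration by parts, the sum therefore differs from $\int_0^\infty G(\tau-t)\varrho(t)\,dt$ by at most $2G(0)$.

The same integral taken over $\mathbb R$ equals $\varrho(\tau)\int G+O(1)$, because the Lipschitz constant of $\varrho$ does not depend on $N$. The integral over $t<0$ is nonnegative, and for $\tau\ge\log N$ it is at most $c(1+\Theta)e^{-\tau/2}\le c$. □

Given $\varepsilon>0$ and an integer $K\ge3$, we put
$$a_j=e^{\varepsilon\sqrt j},\qquad b_j=a_j^3e^{\pi\sqrt{j/\sigma}},\qquad\Xi_j(\lambda)=\min\{1,(\lambda/a_j)^K,(b_j/\lambda)^K\}.$$
Note that $a_j$ and $b_j$ do not depend on $K$.

**Lemma 3.2.** *For all $j$ larger than some $j_1$ there exist a real rational function $f_j$, with negative poles and with zeros of order at least $K$ at $0$ and $\infty$, and a real function $u_j$ supported in $[0,1/j]$, such that*
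$$\frac1\pi\int_0^\infty f_i(\lambda)f_j(\lambda)\lambda^{-2r-1/2}\,d\lambda=\delta_{ij}\tag{3.2}$$
*and, for all $\lambda>0$,*
$$|f_j(\lambda)|\le c\sqrt j\,\lambda^{\sigma-1}\Xi_j(\lambda),\qquad|f_j(\pm\mathrm i\lambda)|\le c\,b_j^\sigma\lambda^{-1}\Xi_j(\lambda),\tag{3.3}$$
$$\|u_j\|_\infty\le c\sqrt j\,b_j^\sigma,\qquad|f_j(\lambda)-\hat u_j(\lambda)|\le c\,e^{-j-\lambda/j}.\tag{3.4}$$

**Proof.** Fix an integer $K'\ge K+\sigma+1$. Take the points $\tau_l$ of Lemma 3.1 with $s=\sigma$ and $N=j+2K'$, and put $\mu_l=a_je^{\tau_l/2}$. Since $\Theta\le\pi\sqrt{j/\sigma}+c$, we have
$$a_j^2\le\mu_l^2\le c\,b_j/a_j.$$
We look for $f_j(z)=\sum_ld_l/(z+\mu_l^2)$ with real $d_l$. Vanishing to order $K'$ at $0$ and $\infty$, and orthogonality to the preceding $f_i$, amount to fewer than $N$ linear conditions. We take a nonzero solution and normalize it so that (3.2) holds.

Let $B(\zeta)=\prod_l(\zeta-\mu_l)/(\zeta+\mu_l)$. The function $\zeta^{-2r}f_j(-\zeta^2)B(\zeta)$ belongs to the Hardy space $H^2$ of the right half-plane. By (3.2), the integral of its squared modulus over the imaginary axis is $\pi$. Cauchy's formula bounds its modulus by $(\operatorname{Re}\zeta)^{-1/2}$. Hence, for $z=|z|e^{\mathrm i\varphi}$ with $0<\varphi<2\pi$ and $\zeta=\sqrt{-z}$,
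$$|f_j(z)|\le\frac{|z|^{\sigma-1}}{\sqrt{\sin(\varphi/2)}\,|B(\zeta)|},\qquad|B(\zeta)|^{-2}=\prod_l\Big(1+\frac{4\mu_l\operatorname{Re}\zeta}{|\zeta-\mu_l|^2}\Big).\tag{3.5}$$

For large $j$, each factor of this product is $1+O(1/j)$ on the circles $|z|=2a_j$, $|z|=b_j/2$ and $|z-\lambda|=\lambda/j$, uniformly in $\lambda>0$. Thus $1/|B|\le c$ on these circles. The singularity in $\varphi$ in (3.5) is integrable. Applying Cauchy's formula to $z^{-K'}f_j$ inside the first circle and to $z^{K'}f_j$ outside the second, we obtain
$$|f_j(z)|\le c\,a_j^{\sigma-1}|z/a_j|^{K'}\quad(|z|\le a_j),\qquad|f_j(z)|\le c\,b_j^{\sigma-1}|b_j/z|^{K'}\quad(|z|\ge b_j).$$
This gives (3.3) outside $[a_j,b_j]$.

On the third circle the mean of $(\sin(\varphi/2))^{-1/2}$ is at most $c\sqrt j$. The mean value property then gives the first inequality of (3.3) on $[a_j,b_j]$. For the second, let $z=\pm\mathrm i\lambda$ with $\lambda=a_j^2e^\tau\in[a_j,b_j]$. Lemma 3.1 and (3.1) yield
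$$-\log|B(\zeta)|=\sum_lG_{\pi/4}\Big(\frac{\tau-\tau_l}2\Big)\le\sigma(\Theta-\tau)_++c.$$
Therefore $\lambda|f_j(\pm\mathrm i\lambda)|\le c\,a_j^{2\sigma}e^{\sigma\max(\tau,\Theta)}\le c\,b_j^\sigma$.

Finally let $u_j$ be the restriction to $[0,1/j]$ of
$$\sum_ld_le^{-\mu_l^2t}=\frac1{2\pi}\int_{\mathbb R}f_j(\mathrm i\omega)e^{\mathrm i\omega t}\,d\omega.$$
The first inequality of (3.4) follows from (3.3), since $\int_0^\infty\Xi_j(\lambda)\,d\lambda/\lambda\le c\sqrt j$. The $\tau_l$ are at mutual distances at least $\Theta/(2N)$, so taking residues in (3.5) gives $|d_l|\le4\mu_l^{2\sigma}(cN)^N$. Consequently
$$|f_j(\lambda)-\hat u_j(\lambda)|\le\exp\big(cj^2-a_j^2/j-\lambda/j\big),$$
which implies the second inequality. □

### 3.2. Boundary layers

Let $J\ge2$ be an integer. We consider functions $h$ which are holomorphic in $\operatorname{Re}z>0$, continuous up to the boundary, and $O(\min\{|z|^{2J},|z|^{-2}\})$. For them we put
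$$I(h)=\frac1\pi\int_0^\infty h(\lambda)\lambda^{-1/2}\,d\lambda,\qquad[h]=\int_{\mathbb R}|h(\mathrm i\omega)|\big(|\omega|^{-J}+|\omega|^{-2J}\big)\,d\omega.$$
For the Neumann Laplacian on a half-line one has $\gamma h(A)\gamma^*=I(h)$. The next lemma shows that, after a correction, this identity holds to high order in our setting.

**Lemma 3.3.** *There exist real differential operators $E_s$ on $\Gamma$, of order at most $4s$, such that $\Phi=\sum_{s=0}^{J-1}A^{-s}\gamma^*E_s$ satisfies*
$$|\gamma h(A)\Phi\psi-I(h)\psi|_J+\|(1-\chi)h(A)\Phi\psi\|_J\le c\,[h]\,|\psi|_{24J}\tag{3.6}$$
*for all $h$ as above and all $\psi\in C^\infty(\Gamma)$.*

**Proof.** Near $\Gamma$, the differential expression of $A$ is $L=-\partial_\rho^2-\vartheta\partial_\rho+L'$, with $\vartheta$ smooth and $L'$ tangential. The boundary operator is $\mathcal B=-\partial_\rho+\alpha$. For $z\in\mathrm i\mathbb R\setminus\{0\}$ and $\mu=\sqrt{-z}$, the function $Y_z=(A-z)^{-1}\gamma^*\psi$ solves
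$$(L+\mu^2)Y_z=0,\qquad\mathcal BY_z=\psi.$$

In a collar of $\Gamma$ define $\phi_l$ by $\phi_{-1}=0$ and
$$(2\partial_\rho+\vartheta)\phi_l=-L\phi_{l-1},\qquad\phi_0|_\Gamma=\psi,\qquad\phi_l|_\Gamma=-\mathcal B\phi_{l-1}\quad(l\ge1).$$
Each $\phi_l(\cdot,\rho)$ is obtained from $\psi$ by a differential operator of order at most $2l$ which depends smoothly on $\rho$. Put $P_l\psi=\phi_l|_\Gamma$. We claim that
$$\Big|\gamma Y_z-\sum_{l<2J}\mu^{-l-1}P_l\psi\Big|_J+\|(1-\chi)Y_z\|_J\le c|z|^{-J}|\psi|_{20J}.\tag{3.7}$$

For $|z|\le1$ this follows from elliptic regularity. For $|z|\ge1$ let $p=6J+1$ and $Z=e^{-\mu\rho}\sum_{l\le p}\mu^{-l-1}\phi_l$. Then
$$(L+\mu^2)Z=\mu^{-p-1}e^{-\mu\rho}L\phi_p,\qquad\mathcal BZ=\psi+\mu^{-p-1}\mathcal B\phi_p.$$
Take a cutoff $\chi_0$, equal to $1$ near $\Gamma$ and supported in a collar where $\chi=1$, and put $e=Y_z-\chi_0Z$. Since $\operatorname{Re}\mu=|\mu|/\sqrt2$, the terms containing derivatives of $\chi_0$ are exponentially small. Thus
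$$\|(L-z)e\|_{H^{2J}(\Omega)}+|\mathcal Be|_{2J+1}\le c|\mu|^{2J-p-1}|\psi|_{2p+2J+2}.$$
By coercivity, $\|e\|_V$ is bounded by a constant times the left side, uniformly in $z$. We now use the elliptic estimate for $(L,\mathcal B)$ a total of $J+1$ times, losing a factor $|z|$ each time. This gives $\|e\|_{H^{2J+2}(\Omega)}\le c|z|^{-J}|\psi|_{20J}$. The terms of $\gamma Z$ with $l\ge2J$ obey the bound in (3.7), and $(1-\chi)Y_z=(1-\chi)e$ vanishes near $\Gamma$. This proves (3.7).

Let $g(z)=z^{-s}h(z)$ with $0\le s<J$. Cauchy's formula, and a rotation of the two imaginary half-axes onto $\mathbb R_+$, give
$$g(A)\gamma^*\psi=\frac1{2\pi}\int_{\mathbb R}g(\mathrm i\omega)Y_{\mathrm i\omega}\,d\omega,$$
$$\frac1{2\pi}\int_{\mathbb R}g(\mathrm i\omega)(-\mathrm i\omega)^{-a}\,d\omega=\frac{\sin\pi a}\pi\int_0^\infty g(\lambda)\lambda^{-a}\,d\lambda\qquad(0<a\le J).\tag{3.8}$$
We insert (3.7) and take $a=(l+1)/2$. The odd values of $l$ contribute nothing. With $D_p=(-1)^pP_{2p}$ we obtain
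$$\Big|\gamma g(A)\gamma^*\psi-\sum_{p<J}I(\lambda^{-p-s}h)D_p\psi\Big|_J+\|(1-\chi)g(A)\gamma^*\psi\|_J\le c[h]|\psi|_{20J}.$$

Here $D_0$ is the identity. Let $E_0$ be the identity, and define $E_s=-\sum_{p=1}^sD_pE_{s-p}$. Apply the last estimate to $E_s\psi$ and sum over $s<J$. The terms with $p+s<J$ add up to $I(h)\psi$. For the other terms, (3.8) gives $|I(\lambda^{-p-s}h)|\le[h]$. This proves (3.6). □

## 4. Controllability conditions

Let $\Pi_j$ be the spectral projection of $(1-\Delta_\Gamma)^{1/2}$ on the interval $[1,a_j^{1/48}]$. It depends only on $j$ and $\varepsilon$.

**Lemma 4.1.** *Let $\varepsilon,m,M>0$. For all large $j$ there exist $u_j$ supported in $[0,1/j]$ and a linear operator $W_j:L^2(\Gamma)\to H_r$, whose values are supported in $\operatorname{supp}\chi$, such that*
$$\|u_j\|_\infty\le c\sqrt j\,e^{(\pi\sqrt\sigma+3\sigma\varepsilon)\sqrt j},\qquad\|W_j\psi\|_r\le c\,e^{\varepsilon\sqrt j}|\psi|_0,\tag{4.1}$$
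$$|R(W_i\psi,u_j)-\delta_{ij}\Pi_i\psi|_m\le c\,e^{-M(\sqrt i+\sqrt j)}|\psi|_0.\tag{4.2}$$

**Proof.** Take integers $J\ge m+\sigma+2$ and $K\ge2J+2r+3$. The value of $J$ will be fixed below. Let $f_j$ and $u_j$ be given by Lemma 3.2. The first inequality of (4.1) is contained in (3.4). Put
$$g_j(z)=z^{-2r}f_j(z),\qquad W_j\psi=\chi\,g_j(A)\Phi\Pi_j\psi,\qquad e_j=(1-\chi)g_j(A)\Phi\Pi_j\psi.$$
Assume $|\psi|_0=1$, so that $|\Pi_j\psi|_{24J}\le a_j^{J/2}$.

For $1<p<K+1$ we have $\int_0^\infty\Xi_j(\lambda)\lambda^{-p}\,d\lambda\le c\,a_j^{1-p}$. With $\nu=\max(i,j)$, it follows from (3.3) that
$$[f_jg_i]\le c\,b_\nu^{2\sigma}a_\nu^{-J},\qquad[g_i]\le c\,b_i^\sigma a_i^{1-J}.$$
Moreover $I(f_jg_i)=\delta_{ij}$ by (3.2). Lemma 3.3 therefore gives
$$|\gamma f_j(A)g_i(A)\Phi\Pi_i\psi-\delta_{ij}\Pi_i\psi|_m\le c\,b_\nu^{2\sigma}a_\nu^{-J/2},\qquad\|e_i\|_J\le c\,b_i^\sigma a_i^{1-J/2}.\tag{4.3}$$

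Now write
$$R(W_i\psi,u_j)=\gamma f_j(A)g_i(A)\Phi\Pi_i\psi-\gamma f_j(A)e_i-\gamma(f_j-\hat u_j)(A)W_i\psi.$$
By (2.2), (3.3), (3.4) and the spectral theorem,
$$|\gamma f_j(A)e_i|_m\le c\sqrt j\,a_j^{m+\sigma-J}\|e_i\|_J,$$
$$|\gamma(f_j-\hat u_j)(A)W_i\psi|_m\le c\,j^{m+1+J}e^{-j}\|W_i\psi\|_{-J}.$$
Since $\|\Phi\Pi_i\psi\|_{-1/2}\le c\,a_i^{J/2}$, we also have
$$\|W_i\psi\|_{-J}\le\|e_i\|_J+c\,a_i^{J/2}\sup_{\lambda\ge1}\lambda^{1/2-J}|g_i(\lambda)|\le\|e_i\|_J+c\sqrt i\,a_i^{1-J/2}.$$
The quotients $(\log a_j)/\sqrt j$ and $(\log b_j)/\sqrt j$ are positive constants independent of $J$. Hence, for $J$ large enough, these inequalities and (4.3) give (4.2), together with $\|e_j\|_r\le c$.

It remains to bound $W_j$. Let $0<\eta<1$ and $0\le s<J$. By (2.2), $\gamma^*$ maps $L^2(\Gamma)$ into $H_{-1/4-\eta}$. Using (3.3) and $\sigma=r+3/4$, we get
$$\|g_j(A)A^{-s}\gamma^*E_s\Pi_j\psi\|_r\le c\sqrt j\,a_j^{s/12}\sup_{\lambda>0}\lambda^{\eta-s}\Xi_j(\lambda)\le c\sqrt j\,b_j^\eta.$$
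For small $\eta$ this is at most $c\,e^{\varepsilon\sqrt j}$. □

We next remove the errors in (4.2) and the projections $\Pi_j$. To do so, we spread each target over an infinite chain of layers, and we let the thinner layers carry its higher frequencies.

**Theorem 4.2.** *Let $\beta>\pi\sqrt\sigma$, and let $(z_\nu)_{\nu\ge1}$ be a sequence in $C^\infty(\Gamma)$ such that $\sup_\nu e^{\beta\sqrt\nu}|z_\nu|_m<\infty$ for every $m$. Then there exist $w\in H_r$ supported in $\mathcal O$, and functions $U_\nu$ supported in $[0,1/\nu]$, such that*
$$\sum_\nu\|U_\nu\|_\infty<\infty,\qquad R(w,U_\nu)=z_\nu\quad\text{for all }\nu.$$

**Proof.** Put $\kappa_1=\pi\sqrt\sigma+(3\sigma+1)\varepsilon$ and $\kappa_2=\kappa_1+2\varepsilon$. Choose $\varepsilon>0$ and an integer $Q\ge2$ such that
$$\kappa_2\sqrt{Q/(Q-1)}<\beta.\tag{4.4}$$
Then choose $m\ge48\kappa_2\sqrt Q/\varepsilon$ and $M=\kappa_2+1$, and apply Lemma 4.1.

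For a large integer $j_0$, let $\mathcal J$ be the set of integers $j\ge j_0$ which are not divisible by $Q$. The numbers $Q^pj$, with $j\in\mathcal J$ and $p\ge0$, are all distinct. Let $X$ be the Banach space of sequences $x=(x_j)_{j\in\mathcal J}$ in $H^m(\Gamma)$ with
$$\|x\|_X=\sup_je^{\kappa_2\sqrt j}|x_j|_m<\infty.$$
For $x\in X$ and $i=Q^pj$ put
$$\psi_i=\Pi_jx_j\quad(p=0),\qquad\psi_i=(\Pi_i-\Pi_{i/Q})x_j\quad(p\ge1).$$
Then
$$\Pi_i\psi_i=\psi_i,\qquad\sum_p\psi_{Q^pj}=x_j,\qquad|\psi_i|_0\le e^{-\kappa_2\sqrt i}\|x\|_X.\tag{4.5}$$
For $p\ge1$ the last inequality follows from $|\psi_i|_0\le a_{i/Q}^{-m/48}|x_j|_m$ and the choice of $m$.

Define
$$w(x)=\sum_ie^{\kappa_1\sqrt i}\,W_i\psi_i,\qquad\tilde U_j=\sum_{p\ge0}e^{-\kappa_1\sqrt{Q^pj}}\,u_{Q^pj}.$$
By (4.1) and (4.5), the first series converges absolutely in $H_r$, and $\sum_j\|\tilde U_j\|_\infty<\infty$. The support of $w(x)$ lies in $\operatorname{supp}\chi$, and that of $\tilde U_j$ lies in $[0,1/j]$.

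Since $R$ is bilinear and continuous, we may expand $R(w(x),\tilde U_j)$ as a double series. By (4.2) and (4.5),
$$R(w(x),\tilde U_j)=x_j+(\mathcal Ex)_j,$$
where $\mathcal E$ is linear and
$$|(\mathcal Ex)_j|_m\le c\|x\|_X\sum_{i\ge1}\sum_{p\ge0}e^{-M(\sqrt i+\sqrt{Q^pj})}\le c\,e^{-M\sqrt j}\|x\|_X.$$
The constant does not depend on $j_0$. Hence $\|\mathcal E\|_{\mathcal L(X)}\le c\,e^{-\sqrt{j_0}}$, and we fix $j_0$ so that this norm is less than $1$.

Enumerate $\mathcal J$ increasingly as $j(1),j(2),\dots$. Then $\nu\le j(\nu)\le\frac Q{Q-1}\nu+c$. By (4.4), the sequence $z'$ defined by $z'_{j(\nu)}=z_\nu$ belongs to $X$. It suffices to take $x=(\mathrm{Id}+\mathcal E)^{-1}z'$, $w=w(x)$ and $U_\nu=\tilde U_{j(\nu)}$. □

The next result shows that the constant $\pi\sqrt\sigma$ cannot be lowered.

**Theorem 4.3.** *Let $w_1,\dots,w_k\in H_r$ and $\beta<\pi\sqrt{\sigma/k}$. For each $N$ there is a subspace $Z_N\subset L^2(\Gamma)$ of dimension at most $N$ such that*
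$$\operatorname{dist}\Big(\sum_iR(w_i,u_i),Z_N\Big)\le c\,e^{-\beta\sqrt N}\max_i\|u_i\|_\infty$$
*for all $u_1,\dots,u_k\in L^\infty(0,\infty)$.*

**Proof.** By allotting $\lfloor N/k\rfloor$ dimensions to each actuator, we reduce to $k=1$. Let $\|u\|_\infty\le1$. Fix $\theta\in]0,1[$ and $\eta\in]0,\sigma[$, and put $s=\theta(\sigma-\eta)$. The function $F(\zeta)=\zeta^\theta\hat u(\zeta^\theta)$ is holomorphic in the right half-plane and bounded there by $1/\cos(\theta\pi/2)$.

With the points of Lemma 3.1, put $\zeta_l=e^{\tau_l}/N$ and $B(\zeta)=\prod_l(\zeta-\zeta_l)/(\zeta+\zeta_l)$. For $x>0$, apply the residue theorem in the right half-plane to
$$\frac{F(\zeta)}{B(\zeta)}\,\frac{2x}{\zeta^2-x^2}.$$
Since $|B|=1$ on the imaginary axis, we obtain
$$\Big|F(x)-\sum_lF(\zeta_l)h_l(x)\Big|\le c|B(x)|,\qquad h_l(x)=\frac{2xB(x)}{B'(\zeta_l)(x^2-\zeta_l^2)}.$$
The functions $h_l$ are bounded and do not depend on $u$.

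Let $Z_N$ be spanned by the vectors $\gamma A^{-1}h_l(A^{1/\theta})w$. We have $\hat u(A)=A^{-1}F(A^{1/\theta})$, so (2.2) gives
$$\operatorname{dist}(R(w,u),Z_N)\le c\sup_{x\ge1}x^{-s}|B(x)|.$$
Write $x=e^\tau/N$ with $\tau\ge\log N$. For $0<\varphi<\pi/2$, Lemma 3.1 and (3.1) give
$$-\log|B(x)|\ge\sum_lG_\varphi(\tau-\tau_l)\ge(1-2\varphi/\pi)\,s(\Theta-\tau)_+-c.$$
The supremum is therefore at most $cN^s\exp(-(\pi-2\varphi)\sqrt{sN})$. We conclude by taking $\theta$ close to $1$ and $\eta,\varphi$ small. □

**Theorem 4.4.**

(i) *If $\ell(T)>\pi\sqrt{\sigma/k}$, then (NC) holds. The actuators can be supported in $\mathcal O$, and the control can be chosen linear and continuous in $y_0$.*

(ii) *If $\ell(T)<\pi\sqrt{\sigma/k}$, then (NC) fails.*

**Proof.** (i) Write the singular value decomposition as
$$CS(T)y_0=\sum_\nu\langle y_0,e_\nu\rangle\,CS(T)e_\nu,$$
with $(e_\nu)$ orthonormal. Let $z_\nu$ be the image of $CS(T)e_\nu$ under an extension operator from $\Gamma_1$ to $\Gamma$ which is bounded in every Sobolev norm of nonnegative order. Then $|z_\nu|_0\le c\,s_\nu(T)$, and $(z_\nu)$ is bounded in every $H^m(\Gamma)$.

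Fix $\beta$ with $\pi\sqrt{\sigma/k}<\beta<\ell(T)$. By interpolation, $|z_\nu|_m\le c_me^{-\beta\sqrt\nu}$ for every $m$. Split $(z_\nu)$ into $k$ sequences according to the residue of $\nu$ modulo $k$, and put $\lceil1/T\rceil$ zeros in front of each. Each sequence satisfies the hypothesis of Theorem 4.2, with exponent $\beta\sqrt k>\pi\sqrt\sigma$.

We thus obtain $w_1,\dots,w_k$ and functions $U_\nu$ supported in $[0,T]$, with summable norms, such that $R(w_i,U_\nu)=z_\nu$ whenever $\nu\equiv i\pmod k$. By (2.4), the controls
$$u_i(t)=-\sum_{\nu\equiv i}\langle y_0,e_\nu\rangle\,U_\nu(T-t)$$
give $Cy(T)=0$.

(ii) Suppose that (NC) holds. Let $\mathcal R:L^\infty(0,T;\mathbb R^k)\to L^2(\Gamma_1)$ be the map $u\mapsto Cy(T)$ for $y_0=0$. The range of $\mathcal R$ contains that of $CS(T)$. The induced map from $H$ to $L^\infty/\ker\mathcal R$ has a closed graph, so it is bounded. Hence $CS(T)$ maps the unit ball of $H$ into the image under $\mathcal R$ of a bounded set. Theorem 4.3 then gives $s_{N+1}(T)\le c\,e^{-\beta\sqrt N}$ for every $\beta<\pi\sqrt{\sigma/k}$. Thus $\ell(T)\ge\pi\sqrt{\sigma/k}$. □

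## 5. Applications

### 5.1. One actuator in dimensions two and three

In these dimensions the actuator can be chosen independently of the final time.

**Theorem 5.1.** *Let $n\in\{2,3\}$. There exists $w\in H_r$, supported in $\mathcal O$, with the following property. For every $T>0$ and every $y_0\in H$ there is $u\in L^\infty(0,T)$ such that the solution of*
$$\frac{dy}{dt}+Ay=u(t)w,\qquad y(0)=y_0,$$
*satisfies $y(T)=0$ on $\Gamma$. The control depends linearly and continuously on $y_0$, and*
$$\|u\|_\infty\le\exp\big(c\,T^{-n/(4-n)}\big)\|y_0\|_H\qquad(0<T\le1),$$
*with $c$ independent of $T$. Moreover, for every $T>0$ the reachable final traces are dense in $L^2(\Gamma)$.*

**Proof.** Fix $\beta>\pi\sqrt\sigma$. Every integer $\nu\ge1$ can be written in a unique way as $\nu=2^p+j-1$, with $p\ge0$ and $1\le j\le2^p$. Put
$$z_\nu=e^{-2\beta\sqrt\nu}\gamma v_j.$$
We have $j\le\nu$ and $|\gamma v_j|_m\le c\lambda_j^{m+1}$. Theorem 4.2 therefore applies and gives $w$ and $(U_\nu)$.

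Given $T$ and $j$, take the least $p$ with $2^p\ge\max(j,1/T)$, and put $\nu(j)=2^p+j-1$. Then $U_{\nu(j)}$ is supported in $[0,T]$, and $\nu(j)\le4\max(j,1/T)$. Define
$$u(t)=-\sum_je^{2\beta\sqrt{\nu(j)}-T\lambda_j}\langle y_0,v_j\rangle\,U_{\nu(j)}(T-t).$$
Since $\lambda_j\ge cj^{2/n}$ and $2/n>1/2$, the exponents are bounded above. For $T\le1$ they are at most $cT^{-n/(4-n)}$. The series thus converges in $L^\infty$ with the stated bound, and (2.4) gives $\gamma y(T)=0$.

Finally, each $\gamma v_j$ is reachable from $y_0=0$. These traces span a dense subspace of $L^2(\Gamma)$, because the $v_j$ span a dense subspace of $V$. □

For this actuator, the penalization of the final boundary error used in [2] can be replaced by an exact constraint.

**Corollary 5.2.** *Let $n$ and $w$ be as in Theorem 5.1, and let $z^d=\gamma S(T)y_1$ with $y_1\in H$. For every $y_0\in H$, the problem of minimizing $\|u\|_\infty$ subject to $\gamma y(T)=z^d$ has a solution. Moreover,*
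$$\|S(T)\gamma^*\psi\|_H\le c_T\int_0^T|\langle w,S(t)\gamma^*\psi\rangle|\,dt\qquad\text{for all }\psi\in L^2(\Gamma).$$

**Proof.** The constraint means that, for all $\psi$,
$$\int_0^Tu(T-t)\langle w,S(t)\gamma^*\psi\rangle\,dt=\langle y_1-y_0,S(T)\gamma^*\psi\rangle.$$
Since $w$ and $\gamma^*\psi$ belong to $V^*$, the eigenfunction expansion shows that the kernel is integrable. The feasible set is therefore weakly* closed. By Theorem 5.1 it contains a control of norm at most $c_T\|y_1-y_0\|_H$. Both assertions follow. □

**Remark 5.3.** Consider the Neumann Laplacian in the unit ball of $\mathbb R^3$. Its eigenvalues have unbounded multiplicities, so no finite family of actuators gives approximate controllability of the state. Theorem 5.1 applies nevertheless.

The same example shows that the actuator cannot in general be taken of boundary type $w_i=\gamma^*g_i$, as in [2, Example 5.6]. Indeed, $\gamma\hat u(A)\gamma^*$ acts as a scalar on the spherical harmonics of each degree. The controlled part of the trace then has its component of degree $l$ in a fixed space of dimension at most $k$, whereas the free traces fill a space of dimension $2l+1$.

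### 5.2. Higher dimensions

**Lemma 5.4.** *There is a constant $c_1$, independent of $T$, such that*
$$c_T^{-1}\exp\big(-c_1TN^{2/(n-1)}\big)\le s_N(T)\le c_T\lambda_N^{1/2}e^{-T\lambda_N}.$$

**Proof.** The upper bound follows by restricting $CS(T)$ to the orthogonal complement of $v_1,\dots,v_{N-1}$.

For the lower bound, take $N$ bump functions with disjoint supports in $\Gamma_1$, obtained by rescaling a fixed bump to the size $h=cN^{-1/(n-1)}$. Every $\psi$ in their span satisfies $|\psi|_1\le ch^{-1}|\psi|_0$. Assume $|\psi|_0=1$ and put $v=\psi(\xi)(1-\rho/h)_+$. Then $\|v\|_0\le c$ and $\|v\|_{1/2}^2\le c/h$.

Write $v=v'+v''$, where $v'$ is the spectral part of $v$ in $[1,\Lambda]$. The multiplicative trace inequality gives
$$|\gamma v''|_0^2\le c\|v''\|_0\|v''\|_{1/2}\le c\Lambda^{-1/2}h^{-1}.$$
This is at most $1/4$ if $\Lambda=c_1N^{2/(n-1)}$ with $c_1$ large. Consequently
$$\tfrac12\le\langle\gamma^*\psi,v'\rangle\le c\,e^{T\Lambda}\|S(T)\gamma^*\psi\|_0.$$
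The max-min principle, applied to $S(T)C^*$, completes the proof. □

Theorem 4.4, Lemma 5.4 and (2.1) give the following.

**Theorem 5.5.**

(i) *If $n=4$, then (NC) holds for $T>T_k:=\sqrt{\sigma\operatorname{vol}\Omega/(32k)}$.*

(ii) *If $n=5$, then (NC) fails for $T<c_1^{-1}\pi\sqrt{\sigma/k}$.*

(iii) *If $n\ge6$, then (NC) fails for all $k$ and $T$, even with actuators in $V^*$.*

### 5.3. Two examples in dimensions four and five

In these two dimensions the answer depends on the operator. In both examples we take $\Gamma_1=\Gamma$ and $\alpha=0$, and we no longer normalize $A\ge1$.

**Theorem 5.6.** *Consider the Neumann heat equation in the unit ball of $\mathbb R^n$. If $n=4$, then (NC) holds for all $k\geq1$ and $T>0$. If $n=5$, then (NC) holds for $T>\pi\sqrt{\sigma/(12k)}$ and fails for $T<\pi\sqrt{\sigma/(12k)}$. For actuators in $L^2(\Omega)$ this minimal time is $\pi/(4\sqrt k)$.*

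**Proof.** The operator $\gamma S(2T)\gamma^*$ acts on the spherical harmonics of degree $l$ as a scalar $\varsigma_l^2$. The Neumann eigenvalues of angular degree $l$ are at least $l^2$. Hence $\varsigma_l\le c\,l\,e^{-Tl^2}$ for $l\ge1$.

A test function supported in $1-l^{-1/2}<|x|<1$ shows that the lowest of these eigenvalues is $\lambda=(1+o(1))l^2$. For a corresponding normalized eigenfunction $v$, Rellich's identity reads
$$\lambda\int_\Gamma v^2=2\lambda+\int_\Gamma|\nabla v|^2.$$
Thus $|\gamma v|_0^2\ge2$, and $\varsigma_l\ge e^{-T\lambda}$. It follows that $-\log\varsigma_l\sim Tl^2$.

The harmonics of degree at most $l$ span a space of dimension asymptotic to $2l^{n-1}/(n-1)!$. Therefore $\ell(T)=\infty$ for $n=4$, and $\ell(T)=\sqrt{12}\,T$ for $n=5$. We conclude by Theorem 4.4. □

The second example shows that Theorem 5.5 (i) is optimal. Its proof uses complex potentials with one-sided frequencies, as in [10]. It passes from one potential to generic ones by analyticity, as in [5].

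**Theorem 5.7.** *Let $\Omega=(\mathbb R/2\pi\mathbb Z)^{n-1}\times\,]0,\pi[$ be the flat cylinder, and let $A=-\Delta+q$ with the Neumann condition. For $q$ in a residual subset of $C^\infty(\bar\Omega;\mathbb R)$ and for every $k$, property (NC) fails for all $T<T_k$ if $n=4$, and for all $T$ if $n=5$.*

**Proof.** Let $A_0$ be the Neumann Laplacian, with eigenvalues $\lambda_j^0$. Fix $T$, and let $s_j[q]$ be the singular values of $\gamma e^{-T(A_0+q)}$. It suffices to prove that, for each integer $\nu\geq1$, the open set
$$\mathcal U_\nu=\big\{q:\ s_j[q]>e^{-(1+1/\nu)T\lambda_j^0}\text{ for some }j\ge\nu\big\}$$
is dense. Indeed, Baire's theorem then gives a residual set on which $\ell(T)\le T\lim\lambda_N^0/\sqrt N$ for all rational $T$. By monotonicity this holds for all $T$, and Theorem 4.4 (ii) applies.

*Step 1: a determinant.* For a large integer $p$, let $\mathcal I$ be the set of pairs $(\mathbf k,m)$ with $\mathbf k\in\mathbb Z^{n-1}$, $m\ge0$ an integer, and $|\mathbf k|^2+m^2\le p^2$. Put
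$$N=\#\mathcal I,\qquad\Sigma=\sum_{j\le N}\lambda_j^0,\qquad\omega_l=(p^3+3pl,0,\dots,0)\quad(0\le l\le p).$$
The frequencies $\mathbf k+\omega_l$, with $|\mathbf k|\le p$ and $0\le l\le p$, are distinct.

For complex $q$, consider the matrix with rows $(\mathbf k,l)\in\mathcal I$ and columns $(\mathbf k',m)\in\mathcal I$ whose entry is the Fourier coefficient, at the frequency $\mathbf k+\omega_l$, of
$$e^{-T(A_0+q)}\big(e^{\mathrm i\mathbf k'\cdot\xi}\cos m\rho\big)\big|_{\rho=0}.$$
Let $D(q)$ be its determinant multiplied by $e^{T\Sigma}$. Then $D$ is entire in $q$. For $q$ in a bounded subset of $L^\infty$,
$$|D(q)|\le c^Ne^{T\Sigma}\prod_{j\le N}s_j[q]\le e^{cNp}.\tag{5.1}$$
To obtain the second inequality, split the time $T$ into $1/p$ and $t=T-1/p$. We have $\|\gamma e^{-(A_0+q)/p}\|\le c\sqrt p$. The $N$-th exterior power of $e^{-t(A_0+q)}$ has norm at most $\exp(-t\Sigma+Nt\|q\|_\infty)$, and $\Sigma\le Np^2$.

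*Step 2: a complex potential.* Let
$$q_p=\frac{\cos\rho}{p+1}\sum_{l=0}^pe^{\mathrm i\omega_l\cdot\xi}.$$
In the Dyson series of $e^{-T(A_0+q_p)}$, only the first order term reaches the frequencies which index the rows. The matrix is therefore block diagonal in $\mathbf k$. With $X_l=|\mathbf k+\omega_l|^2-|\mathbf k|^2+1$, the entries of a block are
$$-\frac{e^{-T(|\mathbf k|^2+m^2)}}{2(p+1)}\sum_\pm\frac{1-e^{-T(X_l\pm2m)}}{X_l\pm2m}=-\frac{e^{-T(|\mathbf k|^2+m^2)}}{p+1}\Big(\frac{X_l}{X_l^2-4m^2}+O(e^{-Tp^5})\Big).$$

The $X_l$ are distinct integers in $[p^6/2,2p^6]$. In a block of size $d\le p+1$, the numerator in Cauchy's determinant formula is thus a nonzero integer, and
$$\Big|\det\Big(\frac{X_l}{X_l^2-4m^2}\Big)\Big|\ge(4p^{12})^{-d^2}.$$
The remainders change this determinant by $O((p+2)!\,e^{-Tp^5})$, which is negligible. Since $\sum d^2\le(p+1)N$, we obtain
$$|D(q_p)|\ge e^{-cNp\log p}.\tag{5.2}$$

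*Step 3: real potentials.* Given a real smooth $q_0$, put
$$q(z)=q_0+z_1q_0+z_2\operatorname{Re}q_p+z_3\operatorname{Im}q_p,\qquad z\in\mathbb C^3.$$
Then $q(-1,1,\mathrm i)=q_p$, and (5.1) holds on the polydisc of radius $2$. Let $\delta=e^{-(\log p)^2}$. In the disc of radius $2$, the harmonic measure of the slit $[-\delta,\delta]$ is at least $c/(\log p)^2$ on the closed unit disc. We apply the two-constants theorem to each of the three variables in turn. By (5.1) and (5.2), there is a real point $z\in[-\delta,\delta]^3$ such that $q=q(z)$ satisfies
$$|D(q)|\ge\exp\big(-cNp(\log p)^7\big).$$
These potentials tend to $q_0$ in $C^\infty$ as $p\to\infty$.

By (5.1),
$$\sum_{j\le N}\big(-\log s_j[q]-T\lambda_j^0\big)\le cNp(\log p)^7.$$
The upper bound of Lemma 5.4 is uniform for bounded real potentials, so each term is at least $-c\log p$. Hence some $j\in[N/2,N]$ satisfies
$$-\log s_j[q]\le T\lambda_j^0+cp(\log p)^7.$$
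Since $\lambda_j^0\ge cp^2$ for such $j$, we have $q\in\mathcal U_\nu$ for large $p$. □

## References

[1] S. A. Avdonin, S. A. Ivanov: Families of Exponentials. The Method of Moments in Controllability Problems for Distributed Parameter Systems, Cambridge University Press, 1995.

[2] D. Azé, S. Bolintinéanu: Optimality conditions for constrained convex parabolic control problems via duality, J. Convex Analysis 7 (2000) 1–17.

[3] J. A. Bárcena-Petisco, E. Zuazua: Tracking controllability for the heat equation, arXiv:2310.00314.

[4] S. W. Brown: Some invariant subspaces for subnormal operators, Integral Equations Operator Theory 1 (1978) 310–333.

[5] T. Christiansen, P. D. Hislop: The resonance counting function for Schrödinger operators with generic potentials, Math. Res. Lett. 12 (2005) 821–826.

[6] A. El Jai, M. C. Simon, E. Zerrik, A. J. Pritchard: Regional controllability of distributed parameter systems, Int. J. Control 62 (1995) 1351–1365.

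[7] H. O. Fattorini, D. L. Russell: Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal. 43 (1971) 272–292.

[8] A. V. Fursikov, O. Yu. Imanuvilov: Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

[9] T. Ganelius: Rational approximation in the complex plane and on the line, Ann. Acad. Sci. Fenn. Ser. A I Math. 2 (1976) 129–145.

[10] M. G. Gasymov: Spectral analysis of a class of second-order non-self-adjoint differential operators, Funct. Anal. Appl. 14 (1980) 11–15.

[11] G. Lebeau, L. Robbiano: Contrôle exact de l'équation de la chaleur, Comm. Partial Differential Equations 20 (1995) 335–356.

[12] D. J. Newman: Rational approximation to $|x|$, Michigan Math. J. 11 (1964) 11–14.

[13] T. Stillfjord: Singular value decay of operator-valued differential Lyapunov and Riccati equations, SIAM J. Control Optim. 56 (2018) 3598–3618.

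[14] E. Zerrik, A. Boutoulout, A. El Jai: Actuators and regional boundary controllability of parabolic systems, Int. J. Systems Sci. 31 (2000) 73–82.
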